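# SUM THEOREMS FOR SECTORIAL MONOTONE OPERATORS AND THEIR POTENTIALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $S$ be a maximal monotone operator on a real Hilbert space that is sectorial of angle $\theta<\pi/2$. Subdifferentials, linear $m$-sectorial operators and angle-bounded maximal monotone operators are all of this kind. From the norm of the minimal section of $S$ we construct a lower semicontinuous *potential*, and we show that the semigroup of $S$ dissipates it as a gradient flow would, up to the factor $\cos\theta$. We deduce that $S+B$ is maximal monotone for every maximal monotone $B$ whose resolvents, or whose semigroup, increase the potential by no more than certain error terms. This extends Brézis's invariance theorem beyond subdifferentials, and gives a nonlinear sum theorem for commuting operators, one of which is sectorial. We also obtain maximal $L^p$-regularity for $u'+Su\ni f$, for $1<p<\infty$ and initial values in $D(S)$.

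## INTRODUCTION

Let $H$ be a real Hilbert space. We write $D(S)$ and $G(S)$ for the domain and graph of $S:H\to2^H$. Suppose that $S_1$ and $S_2$ are maximal monotone. By Rockafellar's theorem [19], $S_1+S_2$ is maximal monotone if
$$D(S_1)\cap\operatorname{int}D(S_2)\ne\emptyset.\tag{0.1}$$
Simons [20] attached a convex function $\chi_S$ to each monotone $S$, and replaced (0.1) by a condition modelled on the one used in Fenchel duality:
$$\operatorname{dom}\chi_{S_1}-\operatorname{dom}\chi_{S_2}\ \text{ is absorbing.}\tag{0.2}$$
Both results hold in reflexive Banach spaces. Yang [21] has shown that they fail in general Banach spaces.

Even in Hilbert space, these conditions are seldom satisfied by differential operators. They fail for the two terms of the heat operator. Two other theorems are available in such situations. Brézis proved ([5], Chapter II) that $\partial f+S_2$ is maximal monotone if $f$ is proper, convex and lower semicontinuous and
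$$f\big((I+tS_2)^{-1}x\big)\le f(x)+Ct\qquad(x\in H,\ t>0).\tag{0.3}$$
The theorem of Dore–Venni [12] implies that $S_1+S_2$ is maximal monotone if the operators are *linear*, their resolvents commute, and $S_1$ is sectorial.

The method of [20] suggests a question. If $S_1$ is not a subdifferential, does it determine a function that can take the place of $f$ in (0.3)? We shall show that it does, provided that $S_1$ is $\theta$-sectorial in the sense of Definition 1.

Write
$$m_S(x):=\inf\{\|x^*\|:\ x^*\in Sx\}\in[0,\infty].$$
Suppose for the moment that $S$ has a zero. (Definition 4 removes this restriction.) The function is
$$\psi_S(x):=\inf\Big\{\int m_S(\gamma)\,\|\gamma'\|:\ \gamma\text{ is a path from }x\text{ to a zero of }S\Big\}.\tag{0.4}$$
If $f$ attains its minimum then $\psi_{\partial f}=f-\min f$ (Theorem 8). Our basic result, Theorem 7, is that for every $\theta$-sectorial maximal monotone $S$ with a zero, the solutions of $u'+Su\ni0$ that start in $\operatorname{dom}\psi_S$ satisfy
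$$\cos\theta\int_0^t\|u'\|^2\ \le\ \psi_S(u(0))-\psi_S(u(t))\ \le\ \int_0^t\|u'\|^2.\tag{0.5}$$
For $\theta=0$ this is the energy identity of a gradient flow.

The sum theorem is Theorem 14. Let $S_1$ be $\theta$-sectorial, and let $T_t$ be either the resolvent or the semigroup of $S_2$. Then $S_1+S_2$ is maximal monotone if, for some $\beta<\cos\theta$ and all $x\in D(S_1)$ and $t\in(0,1]$,
$$\psi_{S_1}(T_tx)\le\psi_{S_1}(x)+\frac\beta t\|T_tx-x\|^2+Ct\big(1+\|x\|^2+\psi_{S_1}(x)\big).\tag{0.6}$$
That the two domains meet is part of the conclusion. This theorem contains Brézis's. Since $\psi_{S_1}$ is built from $m_{S_1}$ and the metric alone, it is enough that $T_t$ does not increase $m_{S_1}$ (Corollary 16). It follows that the above consequence of the Dore–Venni theorem remains true when *both* operators are nonlinear and multivalued (Corollary 17).

The last section concerns evolution equations. In Theorem 19 we show that if $S$ is $\theta$-sectorial and maximal monotone, $1<p<\infty$, $u'+Su\ni f$ and $u(0)\in D(S)$, then
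$$\|f-u'\|_{L^p(0,T;H)}\le\frac{p}{2\sqrt{p-1}\,\cos\theta}\,\|f\|_{L^p(0,T;H)}+T^{1/p}m_S(u(0)).\tag{0.7}$$
Estimates of this type are due to de Simon [10] for linear $S$, and to Brézis [5] for subdifferentials and $p=2$ (see also [3]). For $p\neq2$ we do not know of a published proof even for subdifferentials. Theorem 21 treats time-dependent angle-bounded operators. Example 23 shows that $\psi_S$ cannot be replaced by the convex function that underlies $\chi_S$.

Several ingredients come from elsewhere. Formula (0.4) is a weighted distance of the kind used by Agmon [1]. That a convex function which is bounded below is determined, up to a constant, by $m_{\partial f}$ was proved in [4] in the smooth case and in [18] in general. The device of moving a whole path by a flow, which we use in Lemma 6, appears in [17] and [9]. The passage to the limit in Theorem 14 follows Brézis–Crandall–Pazy [7]. Evolution equations with angle-bounded operators were studied, with different aims, in [16]. We neither claim nor use any convexity of $\psi_S$.

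## SECTORIAL OPERATORS

Let $S$ be maximal monotone. Put $J_\lambda:=(I+\lambda S)^{-1}$ and $S_\lambda:=(I-J_\lambda)/\lambda$, and let $S^\circ x$ be the element of least norm of $Sx$. We shall use the following standard facts. For (A)–(C) see [5], Chapters II and III; for (D) see [8] or [5], Chapter IV.

**(A)** $J_\lambda$ is nonexpansive, $S_\lambda$ is monotone and $1/\lambda$-Lipschitz, $S_\lambda x\in SJ_\lambda x$, and $\|J_\lambda x-J_\mu x\|\le|\lambda-\mu|\,\|S_\lambda x\|$. As $\lambda\downarrow0$, $\|S_\lambda x\|$ increases to $m_S(x)$, and $S_\lambda x\to S^\circ x$ if $x\in D(S)$. Hence $m_S$ is lower semicontinuous and
$$m_S(J_\lambda x)\le\|S_\lambda x\|\le m_S(x).$$

**(B)** $G(S)$ is sequentially closed in the norm $\times$ weak topology, and $\overline{D(S)}$ is convex. If $x\in\overline{D(S)}$ and $\langle x-z,x^*-S^\circ z\rangle\ge0$ for all $z\in D(S)$, then $x^*\in Sx$.

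**(C)** $-S$ generates a semigroup $e^{-tS}$ of nonexpansive maps of $\overline{D(S)}$. If $x\in D(S)$, then $u(t):=e^{-tS}x$ is Lipschitz, has right derivative $-S^\circ u(t)$, and $m_S(u(t))$ is nonincreasing. If $x\in\overline{D(S)}$ and $f\in L^1(0,T;H)$, the solutions of $u_\lambda'+S_\lambda u_\lambda=f$, $u_\lambda(0)=x$, converge uniformly to a function $u$, which is $e^{-tS}x$ when $f=0$. If $u$ is absolutely continuous then $f-u'\in Su$ a.e.

**(D)** Let $\Phi_h:H\to H$ be nonexpansive maps such that $(I+(I-\Phi_h)/h)^{-1}\to(I+S)^{-1}$ pointwise on $H$ as $h\to0$. Then $\Phi_h^kx\to e^{-tS}x$ for $x\in\overline{D(S)}$, as $h\to0$ and $kh\to t>0$.

We extend $e^{-tS}$ to all of $H$ by first applying the metric projection onto $\overline{D(S)}$.

A Lipschitz map from an open subset of $\mathbb R^2$ into a Hilbert space is differentiable a.e. If such a map $(u,a)$ takes its values in a monotone set, then the matrix $\langle\partial_ia,\partial_ju\rangle$ has a nonnegative quadratic form.

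**Definition 1.** Let $0\le\theta<\pi/2$. A monotone operator $S$ is *$\theta$-sectorial* if, for every open $\Omega\subset\mathbb R^2$ and every Lipschitz map $(u,a):\Omega\to G(S)$,
$$\cos\theta\,|\langle\partial_1a,\partial_2u\rangle|\le\langle\partial_1a,\partial_1u\rangle^{1/2}\langle\partial_2a,\partial_2u\rangle^{1/2}\quad\text{a.e.}\tag{1.1}$$
As in Brézis–Browder [6], $S$ is *$\sigma$-angle-bounded* if, for all $(x,x^*),(y,y^*),(z,z^*)\in G(S)$,
$$\langle z^*-x^*,y-z\rangle\le\sigma\langle y^*-x^*,y-x\rangle.\tag{1.2}$$
We always take $\sigma\ge1/4$.

**Lemma 2.** (a) *A $\sigma$-angle-bounded operator is $\theta$-sectorial with $\cos\theta=1/(2\sqrt\sigma)$.*

(b) *The subdifferential of a proper, convex lower semicontinuous function $f$ is $0$-sectorial.*

(c) *If $S$ is maximal monotone and $\theta$-sectorial, then so is $S_\lambda$.*

*Proof.* (a) Let $\omega$ be a point of differentiability and $c\in\mathbb R$. Apply (1.2) with $x,y,z$ the values of $u$ at $\omega$, $\omega+\varepsilon ce_2$, $\omega+\varepsilon e_1$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we obtain
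$$c\langle\partial_1a,\partial_2u\rangle\le\langle\partial_1a,\partial_1u\rangle+\sigma c^2\langle\partial_2a,\partial_2u\rangle.$$
Since $c$ is arbitrary, (1.1) follows.

(b) By the subgradient inequality, $f\circ u$ is locally Lipschitz and $\partial_i(f\circ u)=\langle a,\partial_iu\rangle$ a.e. Hence, in the sense of distributions,
$$0=\partial_1\langle a,\partial_2u\rangle-\partial_2\langle a,\partial_1u\rangle=\langle\partial_1a,\partial_2u\rangle-\langle\partial_2a,\partial_1u\rangle.$$
(The second equality is verified by mollifying $u$.) So the matrix $\langle\partial_ia,\partial_ju\rangle$ is symmetric, and (1.1) with $\theta=0$ is the Cauchy–Schwarz inequality.

(c) If $(v,a)$ takes values in $G(S_\lambda)$ and $u:=v-\lambda a$, then $(u,a)$ takes values in $G(S)$, and
$$\langle\partial_ia,\partial_jv\rangle=\langle\partial_ia,\partial_ju\rangle+\lambda\langle\partial_ia,\partial_ja\rangle.$$
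Both matrices on the right satisfy (1.1). By Cauchy–Schwarz, so does their sum. $\square$

*Remark 3.* Subdifferentials are $1$-angle-bounded, by cyclic monotonicity. A linear operator $L$ with numerical range in the sector $|\arg\zeta|\le\theta$ satisfies $\cos\theta\,|\langle Lx,y\rangle|\le\langle Lx,x\rangle^{1/2}\langle Ly,y\rangle^{1/2}$. Thus it is $\theta$-sectorial, and angle-bounded with $4\sigma\cos^2\theta=1$.

For an example that is neither linear nor a gradient, let $1<q<\infty$, and let $A(x,\xi)$ be measurable in $x$ with $A(x,0)=0$ and
$$\begin{aligned}(A(x,\zeta)-A(x,\xi))\cdot(\zeta-\xi)&\ge c\,(|\xi|+|\zeta|)^{q-2}|\zeta-\xi|^2,\\ |A(x,\zeta)-A(x,\xi)|&\le C\,(|\xi|+|\zeta|)^{q-2}|\zeta-\xi|.\end{aligned}$$
Put $g(t):=(|\xi|+t)^{q-2}t$. With new constants,
$$(A(x,\zeta)-A(x,\xi))\cdot(\eta-\zeta)\le g(|\zeta-\xi|)\,\big(C|\eta-\xi|-c|\zeta-\xi|\big)\le C'g(|\eta-\xi|)\,|\eta-\xi|,$$
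because $g$ is increasing and doubling. On integrating, we see that $-\operatorname{div}A(x,\nabla u)$, realized in $L^2$ with Dirichlet conditions, is angle-bounded.

## THE FUNCTION $\psi_S$

In this section $S$ is maximal monotone. A *path* is an absolutely continuous map from a compact interval into $H$.

**Definition 4.** A number $r\ge0$ is a *level* for $S$ if $m_S(z)\le r$ for some $z\in H$. For such an $r$, put
$$n_{S,r}:=(m_S^2-r^2)_+^{1/2}.$$
The *cost* of a path $\gamma$ is $\int n_{S,r}(\gamma)\|\gamma'\|$, where $\infty\cdot0:=0$. The *potential* $\psi_{S,r}(x)$ is the infimum of the costs of the paths from $x$ to the set $\{m_S\le r\}$. If $S$ has a zero, we write $\psi_S:=\psi_{S,0}$.

Cost does not depend on the parametrization, so it suffices to use Lipschitz paths on $[0,1]$. By concatenation, if $\gamma$ joins $x$ and $y$ then
$$\psi_{S,r}(x)\le\psi_{S,r}(y)+\int n_{S,r}(\gamma)\|\gamma'\|.\tag{4.1}$$

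**Lemma 5.** *Let $r$ be a level for $S$.*

(a) *Any $x,y\in D(S)$ can be joined by a Lipschitz path on which $m_S$ is bounded. Further, $D(S)\subset\operatorname{dom}\psi_{S,r}$ and*
$$|\psi_{S,r}(x)-\psi_{S,r}(y)|\le4\,\big(m_S(x)\vee m_S(y)\big)\,\|x-y\|.\tag{5.1}$$

(b) *If $S'$ is maximal monotone, $T:H\to H$ is nonexpansive and $m_{S'}\circ T\le m_S$, then $\psi_{S',r}\circ T\le\psi_{S,r}$.*

(c) *$\psi_{S_\lambda,r}$ increases as $\lambda\downarrow0$, and $\psi_{S,r}\circ J_\lambda\le\psi_{S_\lambda,r}\le\psi_{S,r}$.*

*Proof.* (a) Suppose that $x\ne y$. Let $R>m_S(x)\vee m_S(y)$ and $\lambda:=\|x-y\|/R$. Follow $\tau\mapsto J_\tau x$ from $x$ to $J_\lambda x$, then the image under $J_\lambda$ of the segment $[x,y]$, and then $\tau\mapsto J_\tau y$ backwards to $y$. By (A), each piece has length at most $\|x-y\|$, and $m_S$ is at most $R$, $2R$ and $R$ on the three pieces. The assertions now follow from (4.1).

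(b) $T$ takes a path from $x$ to $\{m_S\le r\}$ into a path from $Tx$ to $\{m_{S'}\le r\}$ of no greater cost.

(c) This follows from (A) and (b), with $T=I$ or $T=J_\lambda$. $\square$

The next lemma is the central computation. We need only $p=2$ until Theorem 19.

**Lemma 6.** *Let $S:H\to H$ be Lipschitz and $\theta$-sectorial, let $r$ be a level for $S$, and let $1<p<\infty$. Write $n:=n_{S,r}$, and let $\Psi(x)$ be the infimum of $\int n(\gamma)^{p-1}\|\gamma'\|$ over the paths from $x$ to $\{n=0\}$. Then*
$$|\Psi(x)-\Psi(y)|\le\|x-y\|\max_{[x,y]}n^{p-1}\tag{6.1}$$
*and, with $\kappa:=2\sqrt{p-1}\,\cos\theta/p$,*
$$\Psi(e^{-tS}x)+\kappa\int_0^tn(e^{-\tau S}x)^p\,d\tau\le\Psi(x).\tag{6.2}$$

*Proof.* To obtain (6.1), concatenate with the segment $[x,y]$.

Let $\gamma:[0,1]\to H$ be Lipschitz, with $\gamma(0)=x$ and $n(\gamma(1))=0$. On $[0,1]\times[0,t]$ define
$$u(s,\tau):=e^{-\tau S}\gamma(s),\qquad a:=Su,\qquad\nu:=n(u).$$
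Then $(u,a)$ is Lipschitz and $\partial_\tau u=-a$. By (C), $\nu$ is nonincreasing in $\tau$, so $\nu(1,\tau)=0$. Put
$$\ell:=\|\partial_su\|,\qquad X:=\langle\partial_sa,\partial_su\rangle\ge0,\qquad Y:=\langle\partial_\tau a,\partial_\tau u\rangle\ge0.$$
By Fubini's theorem and dominated convergence, for almost every $s$ we have
$$\partial_su(s,\tau)=\gamma'(s)-\int_0^\tau\partial_sa(s,\cdot)\quad\text{for all }\tau.$$
For such $s$, the function $\ell$ is Lipschitz in $\tau$ and $\ell\,\partial_\tau\ell=-X$. In particular, $\nu^{p-1}\ell$ is nonincreasing in $\tau$.

On the relatively open set $\{\nu>0\}$, the function $\nu$ is locally Lipschitz and $\nu^2=\|a\|^2-r^2$. Since $a=-\partial_\tau u$, we have a.e. on this set
$$\nu\,\partial_\tau\nu=-Y\qquad\text{and}\qquad\nu\,\partial_s\nu=-\langle\partial_sa,\partial_\tau u\rangle.$$
Where also $\ell>0$, the arithmetic–geometric mean inequality and (1.1) give
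$$\begin{aligned}-\partial_\tau(\nu^{p-1}\ell)&=(p-1)\nu^{p-3}\ell\,Y+\nu^{p-1}X/\ell\\ &\ge2\sqrt{p-1}\;\nu^{p-2}\sqrt{XY}\\ &\ge2\sqrt{p-1}\,\cos\theta\;\nu^{p-1}|\partial_s\nu|=\kappa\,|\partial_s\nu^p|.\end{aligned}$$
Where $\ell=0$ we have $\partial_sa=0$, so the resulting inequality holds there too.

The decrease of a nonincreasing function is at least the integral of minus its derivative. Consequently,
$$\int_0^1(\nu^{p-1}\ell)(s,0)\,ds-\int_0^1(\nu^{p-1}\ell)(s,t)\,ds\ge\kappa\int_0^t\!\!\int_{\{s:\,\nu>0\}}|\partial_s\nu^p|\,ds\,d\tau\ge\kappa\int_0^t\nu(0,\tau)^p\,d\tau.$$
For the last step, integrate in $s$ from $0$ to the first zero of $\nu(\cdot,\tau)$. The second integral on the left is at least $\Psi(e^{-tS}x)$. Taking the infimum over $\gamma$ gives (6.2). $\square$

**Theorem 7.** *Let $S$ be maximal monotone and $\theta$-sectorial, let $r$ be a level for $S$, and write $\psi:=\psi_{S,r}$.*

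(a) *$\psi=\sup_{\lambda>0}\psi_{S_\lambda,r}$. In particular, $\psi$ is lower semicontinuous.*

(b) *If $x\in\operatorname{dom}\psi$ and $u(t):=e^{-tS}x$, then, for all $t>0$, $u(t)\in D(S)$ and*
$$\psi(u(t))+\cos\theta\int_0^tn_{S,r}(u)^2\le\psi(x).\tag{7.1}$$

(c) *$x\in\operatorname{dom}\psi$ if and only if $x\in\overline{D(S)}$ and $t\mapsto e^{-tS}x$ belongs to $W^{1,2}(0,1;H)$.*

*Proof.* Suppose that $\Lambda:=\sup_\lambda\psi_{S_\lambda,r}(x)$ is finite. Put $u_\lambda(t):=e^{-tS_\lambda}x$ and $y_\lambda:=J_\lambda u_\lambda$. From Lemma 2(c), Lemma 6 with $p=2$, and Lemma 5(c),
$$\psi(y_\lambda(t))+\cos\theta\int_0^t\big(\|u_\lambda'\|^2-r^2\big)_+\le\Lambda.\tag{7.2}$$
Since $\|u_\lambda'\|$ is nonincreasing, it follows that
$$m_S(y_\lambda(t))\le\|u_\lambda'(t)\|\le R(t):=\Big(r^2+\frac{\Lambda}{t\cos\theta}\Big)^{1/2}.$$
Hence $\|y_\lambda(t)-x\|\le\lambda R(t)+\int_0^tR$. Letting $\lambda\to0$ and then $t\to0$, we see that $x\in\overline{D(S)}$.

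By (C), $y_\lambda(t)\to u(t):=e^{-tS}x$ for $t>0$. Therefore
$$m_S(u(t))\le\liminf_{\lambda\to0}\|u_\lambda'(t)\|\le R(t),$$
and (5.1) shows that $\psi(y_\lambda(t))\to\psi(u(t))$. Applying Fatou's lemma in (7.2),
$$\psi(u(t))+\cos\theta\int_0^tn_{S,r}(u)^2\le\Lambda.\tag{7.3}$$
By (C) again, $u$ is locally Lipschitz on $(0,\infty)$ and $\|u'\|=m_S(u)$ a.e. So (7.3) implies that $u\in W^{1,2}(0,t;H)$. From (4.1),
$$\psi(x)\le\psi(u(t))+\int_0^t\|u'\|^2\le\Lambda+\int_0^t\|u'\|^2.\tag{7.4}$$
Letting $t\to0$ gives $\psi(x)\le\Lambda$. The reverse inequality is in Lemma 5(c), and each $\psi_{S_\lambda,r}$ is continuous by (6.1). This proves (a), (b) and the "only if" in (c).

For the converse in (c), (C) gives $m_S(u)\le\|u'\|$ a.e. So $u$ is a path of finite cost from $x$ to a point of $D(S)$, and Lemma 5(a) applies. $\square$

When $r=0$, (7.1) and the first inequality in (7.4) together give (0.5).

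**Theorem 8.** (a) *If $f$ is proper, convex and lower semicontinuous and attains its minimum, then $\psi_{\partial f}=f-\min f$.*

(b) *If $L$ is linear, single-valued and maximal monotone, and $|L|:=(L^*L)^{1/2}$, then $\operatorname{dom}\psi_L=D(|L|^{1/2})$ and $\psi_L(x)=\frac12\||L|^{1/2}x\|^2$.*

*Proof.* (a) We have $(\partial f)_\lambda=\nabla f_\lambda$, where the Moreau envelopes $f_\lambda$ increase to $f$ and have the same minimum as $f$. By Theorem 7(a), we may suppose that $\nabla f$ is everywhere defined and Lipschitz.

Integration along paths gives $f(x)-\min f\le\psi_{\nabla f}(x)$. Conversely, let $u$ be the gradient trajectory from $x$ and let $z$ be a minimizer. From (4.1) and (5.1),
$$\psi_{\nabla f}(x)\le f(x)-f(u(t))+4\|\nabla f(u(t))\|\,\|x-z\|.$$
The last term tends to $0$ as $t\to\infty$, because $\|\nabla f(u)\|$ is nonincreasing and square integrable.

(b) We have $m_L=m_{|L|}$, so $\psi_L=\psi_{|L|}$. Now apply (a). $\square$

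*Remark 9.* For a matrix $L$, (7.1) with $r=0$ amounts to $\langle Lx,|L|x\rangle\ge\cos\theta\,\|Lx\|^2$. This expresses the known fact that the unitary polar factor of an invertible sectorial matrix has its spectrum in the sector (see [13]). So Theorem 7 can be regarded as a nonlinear substitute for the polar decomposition. It is this substitute that allows us to go beyond linear operators in what follows.

## THE $\psi$ CONSTRAINT QUALIFICATION

**Definition 10.** Let $S$ be maximal monotone. A family $(T_t)_{0<t\le1}$ of nonexpansive maps from $H$ into $\overline{D(S)}$ is *admissible for $S$* if, for all $z\in D(S)$,
$$(z-T_tz)/t\to S^\circ z\quad\text{as }t\to0.$$

**Lemma 11.** (a) *The families $J_t$, $e^{-tS}$ and $J_{\varepsilon t}\,e^{-(1-\varepsilon)tS}$ $(0<\varepsilon<1)$ are admissible for $S$.*

(b) *Let $(T_t)$ be admissible for $S$ and $t_k\to0$. Suppose that $x_k\rightharpoonup x$, $x_k^*:=(x_k-T_{t_k}x_k)/t_k\rightharpoonup x^*$ and $\langle x_k,x_k^*\rangle\to c$. Then $c\ge\langle x,x^*\rangle$. If equality holds then $x^*\in Sx$.*

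*Proof.* (a) The first two cases are in (A) and (C). For the third, let $z\in D(S)$ and $w_t:=e^{-(1-\varepsilon)tS}z$. Then
$$(z-J_{\varepsilon t}w_t)/t=(z-w_t)/t+\varepsilon S_{\varepsilon t}w_t.$$
Now $\|S_{\varepsilon t}w_t\|\le m_S(z)$ and, by (B), every weak cluster point of $S_{\varepsilon t}w_t$ lies in $Sz$. Hence $S_{\varepsilon t}w_t\to S^\circ z$ in norm, as required.

(b) Since $T_{t_k}x_k\rightharpoonup x$, we have $x\in\overline{D(S)}$. The maps $I-T_t$ are monotone, so in the limit
$$c-\langle x,x^*\rangle+\langle x-z,x^*-S^\circ z\rangle\ge0\qquad(z\in D(S)).$$
If $c\le\langle x,x^*\rangle$, then $x^*\in Sx$ by (B), and the choice $z=x$ gives $c=\langle x,x^*\rangle$. $\square$

**Definition 12.** Let $S_1,S_2$ be maximal monotone, and let $S_1$ be $\theta$-sectorial. We say that $S_1,S_2$ satisfy the *$\psi$ constraint qualification* if there exist a level $r$ for $S_1$, a family $(T_t)$ admissible for $S_2$, and constants $\beta\in[0,\cos\theta)$ and $C\ge0$ with the following property. Writing $\psi:=\psi_{S_1,r}$, for all $x\in D(S_1)$ and $t\in(0,1]$,
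$$\psi(T_tx)\le\psi(x)+\frac\beta t\|T_tx-x\|^2+Ct\big(1+\|x\|^2+\psi(x)\big).\tag{12.1}$$

In this situation we write $S:=S_1$ and $m:=m_{S_1}$, and $J_\lambda$ denotes the resolvent of $S_1$. We fix $\varepsilon\in(0,1)$ with $\beta<(1-\varepsilon)\cos\theta$, and put
$$F_h:=J_{\varepsilon h}\,e^{-(1-\varepsilon)hS},\qquad\Phi_h:=F_hT_h.$$

**Lemma 13.** *Suppose that the $\psi$ constraint qualification holds, and let $f\in H$. Then there exists $M$ such that, whenever $0<h\le1$ and*
$$u+(u-\Phi_hu)/h=f,\tag{13.1}$$
*we have $\|u-T_hu\|\le Mh(1+\|u\|)$.*

*Proof.* Put
$$g:=\|f-u\|,\qquad y:=\Phi_hu,\qquad x:=T_hy,\qquad y':=F_hx=\Phi_hy.$$
Then $\|u-y\|=hg$, and so $\|y-y'\|\le hg$. Since $y\in D(S)$, (12.1) shows that $x\in\operatorname{dom}\psi$. Let $\tau:=(1-\varepsilon)h$, and define $K\ge0$ by
$$K^2:=\frac1\tau\int_0^\tau m(e^{-sS}x)^2\,ds.$$
By Theorem 7 and Lemma 5(c), $K$ is finite and
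$$\tau\cos\theta\,(K^2-r^2)\le\psi(x)-\psi(y').\tag{13.2}$$
The integrand in the definition of $K$ is nonincreasing, so $m(e^{-\tau S}x)\le K$. Hence
$$m(y')\le K,\qquad\|x-y'\|\le\tau K+\varepsilon hK=hK,\qquad\|x-y\|\le h(K+g).\tag{13.3}$$
Since $S_{\varepsilon h}$ is $1/(\varepsilon h)$-Lipschitz,
$$m(y)\le\|S_{\varepsilon h}e^{-\tau S}T_hu\|\le\|S_{\varepsilon h}e^{-\tau S}T_hy\|+\frac{\|u-y\|}{\varepsilon h}\le K+\frac g\varepsilon.$$
Fix $z$ with $m(z)\le r$. Two applications of (5.1) give
$$\psi(y)-\psi(y')\le4(K+g/\varepsilon)hg,\qquad\psi(y)\le4(K+g/\varepsilon+r)\|y-z\|.\tag{13.4}$$
We now estimate $\psi(x)=\psi(T_hy)$ in (13.2) by (12.1), use (13.3) and (13.4), and divide by $h$:
$$\begin{aligned}(1-\varepsilon)\cos\theta\,(K^2-r^2)\le{}&4(K+g/\varepsilon)g+\beta(K+g)^2\\&+C\big(1+\|y\|^2+4(K+g/\varepsilon+r)\|y-z\|\big).\end{aligned}$$
Write $N:=1+\|u\|$. Both $g$ and $\|y\|$ are bounded by a fixed multiple of $N$. So there is an $M_1$, independent of $h$ and $u$, such that
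$$\big((1-\varepsilon)\cos\theta-\beta\big)K^2\le M_1(KN+N^2).$$
Thus $K$ is also bounded by a fixed multiple of $N$. Finally,
$$\|u-T_hu\|\le2\|u-y\|+\|y-x\|\le h(K+3g).\qquad\square$$

**Theorem 14.** *Let $S_1,S_2$ be maximal monotone operators on $H$. Suppose that $S_1$ is $\theta$-sectorial and that $S_1,S_2$ satisfy the $\psi$ constraint qualification. Then $S_1+S_2$ is maximal monotone. Moreover, for all $f\in H$,*
$$\big(I+(I-\Phi_h)/h\big)^{-1}f\to(I+S_1+S_2)^{-1}f\quad\text{as }h\to0.\tag{14.1}$$

*Proof.* Let $f\in H$. By the contraction principle, (13.1) has a unique solution $u_h$. Put
$$v_h:=T_hu_h,\qquad a_h:=(v_h-F_hv_h)/h,\qquad b_h:=(u_h-v_h)/h.$$
Then $u_h+a_h+b_h=f$, and therefore
$$\|u_h\|^2+\langle v_h,a_h\rangle+\langle u_h,b_h\rangle=\langle u_h,f\rangle-h\langle b_h,a_h\rangle.\tag{14.2}$$
Write $N_h:=1+\|u_h\|$. By Lemma 13, $\|a_h\|$, $\|b_h\|$ and $\|v_h\|$ are all $O(N_h)$.

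Fix $z_1\in D(S_1)$ and $z_2\in D(S_2)$. By Lemma 11(a), $(F_h)$ is admissible for $S_1$. So $(z_1-F_hz_1)/h$ and $(z_2-T_hz_2)/h$ are bounded for small $h$. The monotonicity of $I-F_h$ and $I-T_h$ now gives
$$\langle v_h-z_1,a_h\rangle\ge-O(N_h),\qquad\langle u_h-z_2,b_h\rangle\ge-O(N_h).$$
Substituting in (14.2), we obtain $\|u_h\|^2\le O(N_h)+O(hN_h^2)$. Thus $u_h$, $a_h$ and $b_h$ are bounded as $h\to0$.

Any sequence of values of $h$ tending to $0$ has a subsequence along which $u_h\rightharpoonup u$, $a_h\rightharpoonup a$, $b_h\rightharpoonup b$, and the three terms on the left of (14.2) converge. Note that $v_h\rightharpoonup u$ and $u+a+b=f$. By weak lower semicontinuity of the norm and Lemma 11(b), the three limits are at least
$$\|u\|^2,\qquad\langle u,a\rangle,\qquad\langle u,b\rangle.$$
These three numbers add up to $\langle u,f\rangle$, which is the limit of the right side of (14.2). So equality holds in each case. It follows that $u_h\to u$ in norm and, by Lemma 11(b), that $a\in S_1u$ and $b\in S_2u$.

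We have shown that $I+S_1+S_2$ is surjective, so $S_1+S_2$ is maximal monotone. The limit $u$ is determined by $f$, which gives (14.1). $\square$

When there are no error terms, we obtain a sharp estimate.

**Theorem 15.** *Suppose that the hypotheses of Theorem 14 hold with $\beta=C=0$. Then, for all $x\in D(S_1)\cap D(S_2)$,*
$$m_{S_1}(x)^2\le r^2+\frac{m_{S_1+S_2}(x)^2}{\cos^2\theta}.\tag{15.1}$$

*Proof.* Here $\varepsilon\in(0,1)$ is arbitrary. Write $n:=n_{S_1,r}$, $x_k:=\Phi_h^kx\in D(S_1)$ and $v(t):=e^{-t(S_1+S_2)}x$. We have $m(x_{k+1})\le m(e^{-sS}T_hx_k)$ for $0<s\le(1-\varepsilon)h$. So (7.1), Lemma 5(c) and (12.1) give
$$\psi(x_{k+1})+(1-\varepsilon)h\cos\theta\;n(x_{k+1})^2\le\psi(T_hx_k)\le\psi(x_k).$$
Take $h=t/j$, sum over $k<j$, and let $j\to\infty$. By (14.1), (D), Fatou's lemma and the lower semicontinuity of $\psi$ and $n$,
$$\psi(v(t))+(1-\varepsilon)\cos\theta\int_0^tn(v)^2\le\psi(x).$$
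On the other hand, $\|v'\|\le m_{S_1+S_2}(x)$, so (4.1) gives
$$\psi(x)\le\psi(v(t))+m_{S_1+S_2}(x)\int_0^tn(v).$$
By Cauchy–Schwarz,
$$(1-\varepsilon)\cos\theta\,\Big(\frac1t\int_0^tn(v)^2\Big)^{1/2}\le m_{S_1+S_2}(x).$$
Let $t\to0$, using lower semicontinuity once more, and then let $\varepsilon\to0$. $\square$

The hypotheses of the next two results do not mention $\psi$.

**Corollary 16.** *Let $S_1,S_2$ be maximal monotone, let $S_1$ be $\theta$-sectorial, and let $(T_t)$ be admissible for $S_2$. Suppose that*
$$m_{S_1}(T_tx)\le m_{S_1}(x)\qquad(x\in D(S_1),\ 0<t\le1).\tag{16.1}$$
*Then $S_1+S_2$ is maximal monotone, and (15.1) holds with $r=\inf m_{S_1}$.*

*Proof.* By Lemma 5(b), (12.1) holds with $\beta=C=0$ for every level $r$. Apply Theorems 14 and 15. $\square$

**Corollary 17.** *Let $S_1,S_2$ be maximal monotone, and let $S_1$ be $\theta$-sectorial. Suppose either that the maps $e^{-sS_1}$ and $e^{-tS_2}$ commute on $H$ for all $s,t>0$, or that the maps $(I+sS_1)^{-1}$ and $(I+tS_2)^{-1}$ do. Then the conclusions of Corollary 16 hold.*

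*Proof.* In the first case, let $T_t:=e^{-tS_2}$, $x\in D(S_1)$ and $y:=T_tx$. Then
$$\|e^{-sS_1}y-y\|=\|T_te^{-sS_1}x-T_tx\|\le s\,m_{S_1}(x).$$
So $y\in\overline{D(S_1)}$, and the trajectory from $y$ is Lipschitz with constant $m_{S_1}(x)$. By (C) and lower semicontinuity, $m_{S_1}(y)\le m_{S_1}(x)$. This is (16.1). In the second case, the same computation with resolvents gives (16.1) by (A). $\square$

*Remark 18.* (a) Theorem 14 contains Brézis's theorem. Given (0.3), choose $z^*$ in the range of $\partial f$ and put $\tilde f:=f-\langle\cdot,z^*\rangle$. By Theorem 8, $\psi_{\partial\tilde f}=\tilde f-\min\tilde f$. Since
$$\|z^*\|\,\|T_tx-x\|\le\frac{\|T_tx-x\|^2}{2t}+\frac{t\|z^*\|^2}2,$$
(12.1) holds for $\partial\tilde f$ with $\theta=0$ and $\beta=1/2$. Adding the constant $z^*$ does not affect maximality.

(b) The constant in (15.1) is best possible. Take $H=\mathbb C$, $S_1x=e^{i\theta}x$, $S_2x=-i(\sin\theta)x$ and $r=0$.

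(c) Sectoriality cannot be omitted from Corollary 17. If $S_1=-S_2$ is unbounded and skew-adjoint, the semigroups commute, but the sum is the zero operator on a proper subspace.

## EVOLUTION EQUATIONS

We first apply Lemma 6 with a general exponent.

**Theorem 19.** *Let $S$ be maximal monotone and $\theta$-sectorial. Let $1<p<\infty$, $0<T<\infty$, $x\in D(S)$ and $f\in L^p(0,T;H)$. Then there exists a unique $u\in W^{1,p}(0,T;H)$ such that $u(0)=x$ and $f-u'\in Su$ a.e. Further,*
$$\|f-u'\|_p\le\frac{p}{2\sqrt{p-1}\,\cos\theta}\,\|f\|_p+T^{1/p}m_S(x).\tag{19.1}$$

*Proof.* Uniqueness follows from monotonicity. Put $r:=m_S(x)$ and fix $\lambda>0$. Let $n$, $\Psi$ and $\kappa$ be as in Lemma 6 for the operator $S_\lambda$ and the level $r$. Since $\|S_\lambda x\|\le r$, we have $\Psi(x)=0$.

Let $v=u_\lambda$ solve $v'+S_\lambda v=f$, $v(0)=x$. By (6.1), $\Psi\circ v$ is absolutely continuous. For almost every $t$,
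$$v(t+h)=e^{-hS_\lambda}v(t)+hf(t)+o(h)\quad\text{as }h\downarrow0.$$
So (6.1), (6.2) and the continuity of $n$ give
$$(\Psi\circ v)'\le-\kappa\,n(v)^p+n(v)^{p-1}\|f\|\quad\text{a.e.}$$
Integrating, and using $\Psi\ge0$ and Hölder's inequality, we obtain $\kappa\|n(v)\|_p\le\|f\|_p$. Since $\|S_\lambda v\|\le n(v)+r$, this proves (19.1) for $u_\lambda$.

Thus $u_\lambda$ is bounded in $W^{1,p}(0,T;H)$. The uniform limit $u$ provided by (C) lies in this space, and $f-u'\in Su$ a.e. Inequality (19.1) passes to the weak limit. $\square$

For time-dependent operators we return to the sum theorem. Until the end of Theorem 21 we assume the following.

- $H$ is separable.
- The operators $S(t)$, $0\le t\le T$, are maximal monotone and $\sigma$-angle-bounded with the same $\sigma$, and $0\in S(t)0$.
- The maps $t\mapsto(I+\lambda S(t))^{-1}x$ are measurable.
- $\rho:[0,T]\to(0,\infty)$ is nonincreasing.

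Let $\mathcal H:=L^2((0,T),\rho\,dt;H)$, and let $\mathcal S$ be the operator on $\mathcal H$ that acts as $S(t)$ at almost every $t$. It is $\sigma$-angle-bounded, by integration of (1.2). It is maximal monotone, since its resolvent can be computed pointwise.

**Lemma 20.** *For all $u\in\mathcal H$,*
$$\psi_{\mathcal S}(u)=\int_0^T\psi_{S(t)}(u(t))\,\rho(t)\,dt.\tag{20.1}$$

*Proof.* By Theorem 7(a), Lemma 5(c) and monotone convergence, we may suppose that the $S(t)$ are everywhere defined and Lipschitz, with a common constant.

Fix a countable dense subset of $H$ containing $0$. For $x\in H$, let $P(x)$ be the countable set of continuous piecewise affine maps $\gamma:[0,\infty)\to H$ that start at $x$, are eventually $0$, and have finitely many positive breakpoints, all rational and all mapped into the dense subset. We claim that
$$\psi_{S(t)}(x)=\inf_{\gamma\in P(x)}\frac12\int_0^\infty\big(\|\gamma'\|^2+\|S(t)\gamma\|^2\big).\tag{20.2}$$
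The inequality "$\le$" is the arithmetic–geometric mean inequality. For the reverse, take a path from $x$ to a zero of $S(t)$. Prolong it to $0$ within the convex set of zeros, at no cost. Traverse the resulting path with speed $\|S(t)\gamma\|+\delta$. The expression in (20.2) then exceeds the cost by at most $\delta/2$ times the length. Approximation in $W^{1,2}$ now proves (20.2). In particular, $\psi_{S(t)}(x)$ is measurable in $t$.

By (6.1), both sides of (20.1) are continuous in $u$, so we may suppose that $u$ takes finitely many values. Let $\delta>0$. By (20.2) and dominated convergence, there is a measurable choice $\gamma_t\in P(u(t))$, involving only finitely many paths, such that
$$\frac12\int_0^T\!\!\int_0^\infty\big(\|\gamma_t'\|^2+\|S(t)\gamma_t\|^2\big)\,ds\,\rho\,dt\le\int_0^T\psi_{S(t)}(u(t))\,\rho\,dt+\delta.$$
The formula $\Gamma(s)(t):=\gamma_t(s)$ defines a path from $u$ to $0$ in $\mathcal H$ whose cost is at most the left side. This proves "$\le$" in (20.1).

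Conversely, let $\Gamma$ be a Lipschitz path in $\mathcal H$ from $u$ to a zero of $\mathcal S$. By Fubini's theorem, it has a representative for which $s\mapsto\Gamma(s)(t)$ is, for almost every $t$, a path from $u(t)$ to a zero of $S(t)$. By Cauchy–Schwarz in $t$, the $\rho\,dt$-integral of the costs of these paths is at most the cost of $\Gamma$. $\square$

**Theorem 21.** *Under the above assumptions, suppose that*
$$t\mapsto\rho(t)\,\psi_{S(t)}(y)\ \text{ is nonincreasing for every }y\in H.\tag{21.1}$$
*Let $x\in\operatorname{dom}\psi_{S(0)}$ and $f\in L^2(0,T;H)$. Then there exists a unique $u\in W^{1,2}(0,T;H)$ such that $u(0)=x$ and $f(t)-u'(t)\in S(t)u(t)$ a.e.*

*Proof.* Uniqueness follows from monotonicity. Suppose first that $x=0$. Since $\rho$ is nonincreasing, the right shifts $T_s$ (filling in with $0$) form a contraction semigroup on $\mathcal H$. This semigroup is $e^{-sS_2}$, where $S_2=d/dt$ with the condition $u(0)=0$. By Lemma 20 and (21.1),
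$$\psi_{\mathcal S}\circ T_s\le\psi_{\mathcal S}.$$
By Theorem 14, $\mathcal S+S_2$ is maximal monotone. The map
$$w\mapsto(I+\mathcal S+S_2)^{-1}(f+w)$$
is therefore defined on $C([0,T];H)$. By the monotonicity of $S(t)$ and Gronwall's inequality, it has Lipschitz constant at most $1-e^{-T}$. Its fixed point is the required solution.

For general $x$, Theorem 7 and Lemma 5(a) provide $U\in W^{1,2}(-2,0;H)$ with $U(-2)=0$, $U(0)=x$ and $m_{S(0)}(U)\in L^2$. For $t<0$, put
$$S(t):=S(0),\qquad\rho(t):=\rho(0),\qquad f(t):=U'(t)+S(0)^\circ U(t).$$
Apply the first case on $(-2,T)$. By uniqueness, the solution agrees with $U$ on $[-2,0]$. $\square$

*Remark 22.* By Theorem 8, (21.1) holds, for a suitable $\rho$, for symmetric coercive forms of bounded variation in $t$. This case is due to Dier [11]. By (0.4), (21.1) also holds whenever $\rho(t)\,m_{S(t)}(y)$ is nonincreasing for every $y$. In that case only the *norms* of the minimal sections need any regularity in time, and the operators themselves may be merely measurable.

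We finish by comparing $\psi_S$ with the function of [20]. If the normalizing denominator is omitted from the definition of $\chi_S$, what remains is the convex function
$$q_S(x):=\sup_{(s,s^*)\in G(S)}\langle x-s,s^*\rangle.$$
The following example adapts a construction of Dier described in [2].

**Example 23.** *Theorems 14 and 21 become false if $\psi_S$ is replaced by $q_S$, even for linear operators.*

By McIntosh [15], there is an operator $L$, associated with a bounded coercive form $\mathfrak a$ on a space $V\subset H$, such that $D(L^{1/2})\ne V$. By Kato [14], $D(L^{1/2})=D(|L|^{1/2})$. So Theorem 8 gives $\operatorname{dom}\psi_L\ne V$.

For $x\in V$, we have $q_L(x)=\sup_{s\in V}\big(\mathfrak a(s,x)-\mathfrak a(s,s)\big)$. This is a quadratic form equivalent to $\|x\|_V^2$. If $x\notin V$, the points $s:=(I+\lambda L)^{-1}(x/2)$ satisfy
$$\langle x-s,Ls\rangle\ge\langle s,Ls\rangle\to\infty\quad\text{as }\lambda\to0,$$
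so $q_L(x)=\infty$. Let $L'$ be the self-adjoint operator with quadratic form $4q_L$. Then $q_{L'}=q_L$, while $\operatorname{dom}\psi_{L'}=V$. We can therefore label $L,L'$ as $L_1,L_2$, in some order, so that there exists
$$x_0\in\operatorname{dom}\psi_{L_1}\setminus\operatorname{dom}\psi_{L_2}.$$

Let $S(t):=L_1$ on $[0,1)$, $S(t):=L_2$ on $[1,2]$, and $\rho:=1$. Then $q_{S(t)}$ does not depend on $t$. The computation above, applied to the integrated form, gives $q_{\mathcal S}(u)=\int_0^2q_L(u(t))\,dt$, and the right shifts do not increase this function.

Put $U(t):=t\,e^{-(1-t)L_1}x_0$ for $0\le t\le1$. Let $f:=U'+L_1U$ on $(0,1)$ and $f:=0$ on $(1,2)$. By Theorem 7(c), $f\in L^2(0,2;H)$. A solution $u\in W^{1,2}(0,2;H)$ with $u(0)=0$ would agree with $U$ on $[0,1]$, and would then satisfy $u(1+t)=e^{-tL_2}x_0$. This contradicts Theorem 7(c). So there is no such solution and, by the fixed-point step in the proof of Theorem 21, $\mathcal S+d/dt$ is not maximal monotone.
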